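\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exm}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf Every Tree Is Determined by Its Eigenspaces: Tree Learning from Stationary Signals with an Unknown Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn a graph from stationary signals with an unknown filter, one has to recover it from the eigenspaces of its adjacency matrix, knowing neither the eigenvalues nor their order. We solve this problem for all unweighted trees. Our main theorem states that two trees with the same eigenspaces are isomorphic. It needs no randomness, degree bound or assumption on multiplicities, and it contrasts with Schwenk's theorem that almost no tree is determined by its eigenvalues. We also give an algorithm that reconstructs any tree, up to isomorphism, from the exact covariance in polynomially many operations. The filter may be arbitrary as long as its squared response separates the eigenvalues. Recovery of the node labels is impossible in general. Finally, we show that the commutation constraint used by spectral-template models does not suffice. For a large Barab\'asi--Albert tree it admits linearly many non-isomorphic trees, and the relative error of every optimal solution of the log-barrier model \emph{LogSpecT} stays bounded away from zero.
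\end{abstract}

\section{Introduction}
A stationary graph signal is white noise passed through a filter on a graph. Its covariance is a function of the adjacency matrix. When the filter is unknown, so is this function, and all that the covariance can reveal is the eigenspaces of the graph. The spectral-template model \emph{SpecT} \cite{SMMR17} and its successors search for a sparse graph that commutes with the covariance.

Liu, Zhu and So \cite{LZS23} added a log barrier on the degrees to obtain the model \emph{LogSpecT}. They proved that its finite-sample version converges to the ideal model, and they left open when the ideal model recovers the graph. Their experiments point to trees as the critical case. Both models recover Erd\H{o}s--R\'enyi graphs almost perfectly. On Barab\'asi--Albert (BA) trees \cite{BA99}, SpecT fails, whereas LogSpecT does much better and appears to improve with the number of nodes.

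Trees are difficult for two reasons. Every odd power of the adjacency matrix is again a valid weighted graph with the same eigenspaces. Moreover, large random trees have many repeated eigenvalues, so they are far from generic. This raises the following question:
\begin{center}
\textit{Can every tree be learned from stationary signals when the filter is unknown?}
\end{center}
We show that the answer is yes, although LogSpecT does not achieve it.

\subsection{Contributions}
Firstly, we construct two non-isomorphic trees on $28$ nodes whose adjacency matrices commute, and which can be exchanged inside any larger tree. It follows that LogSpecT is inconsistent on BA trees, even with the exact covariance (Theorem \ref{thm-fail}).

Secondly, and this is our main result, we prove that every tree is determined up to isomorphism by the unordered set of its eigenspaces (Theorem \ref{thm-main}). Hence a tree is the unique sparsest graph, up to isomorphism, that explains its covariance through a separating filter. A finite-sample guarantee follows.

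Thirdly, we turn the proof into a polynomial-time algorithm with no tuning parameter (Theorem \ref{thm-algo}). It combines linear algebra with 2-satisfiability.

\subsection{Related Work}
Sufficient conditions for recovery by SpecT, in terms of ranks and dual certificates, appear in \cite{SMMR17,NWM22}, and the feasible set is studied in \cite{PGM18}. The basic rank condition asks that the matrix of squared eigenvector entries have rank $m-1$, where $m$ is the number of nodes. For a tree with simple spectrum this rank is at most $\lceil m/2\rceil$ \cite{CGGZ17,GGS17}. The closest work on identifiability is \cite{DER17}. It gives conditions under which, for generic weights, every symmetric zero-diagonal matrix commuting with the adjacency matrix is a multiple of it. Because of the odd powers, no unweighted tree other than a star has this property. The algorithm of Chow and Liu \cite{CL68} learns trees under a Markov assumption, which a general filter destroys.

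In spectral graph theory, attention has gone to the opposite data. Schwenk \cite{Sch73} proved that almost every tree has a non-isomorphic cospectral mate. McKay \cite{McK77} extended this to other matrices and showed that the spectra of all polynomials in the adjacency and degree matrices do determine a tree; see \cite{LL26} for recent work on this algebra. Reconstruction from the eigenvalues together with the diagonals of the spectral projectors is studied in \cite{Cve88,SB06}. We are not aware of an earlier uniqueness theorem for all trees that uses no eigenvalues. We borrow Schwenk's idea of exchanging a pendant subtree, and in one step the eigenvectors of a rooted product \cite{GM78,GGS17}.

\subsection{Notation}
Unless called weighted, graphs are simple, undirected and unweighted. They have node set $[m]=\{1,\ldots,m\}$ with $m\geq2$, and we identify them with their adjacency matrices. We write $i\sim_A j$ if $A_{ij}=1$, and $N_A(i)$ for the set of neighbors of $i$. The standard basis vectors are $e_i$, the indicator vector of a set $U$ is $\one_U$, and $\circ$ is the entrywise product. Vectors and matrices on a subset of $[m]$ are padded with zeros. The operator, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{1,1}$. For a statement $\mathsf P$, $[\mathsf P]$ is $1$ if it holds and $0$ otherwise.

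\section{Preliminaries}
A stationary signal on a graph $A$ is $x=h(A)w$, where the filter $h$ is a real function and $w$ has mean zero and identity covariance. Its covariance is $C_\infty=h(A)^2$. The sample covariance of $n$ independent signals is denoted by $C_n$.

\begin{definition}
Two symmetric matrices \emph{have the same eigenspaces} if their sets of eigenspaces coincide. A filter $h$ is \emph{separating} for $A$ if $h^2$ takes distinct values at distinct eigenvalues of $A$.
\end{definition}

The filter is separating exactly when $C_\infty$ and $A$ have the same eigenspaces. Injectivity of this kind is also assumed in \cite{DER17}. For example, $h(\lambda)=e^{t\lambda}$ with $t\neq0$ is separating for every graph. Some such condition is needed, since a constant filter carries no information.

Let $\mathcal S$ be the set of symmetric nonnegative matrices with zero diagonal. The model of \cite{LZS23} is
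\begin{equation}\tag{LogSpecT}
\min_{S\in\mathcal S}\ f(S)=\|S\|_{1,1}-\one^\top\log(S\one)\quad\text{s.t.}\quad SC_\infty=C_\infty S.
\end{equation}
We have set the weight of the barrier to one, as it only rescales the solutions.

\section{Failure of LogSpecT on Trees}
The constraint of LogSpecT says that $S$ and $C_\infty$ have a common eigenbasis. The next example shows that this does not determine a tree, even among trees.

\begin{exm}\label{exm}
Take a digraph on $\{a,b,c\}$ with arcs $1,2\colon a\to b$, arcs $3,4\colon b\to a$, an arc $5\colon b\to c$ and an arc $6\colon c\to b$. Consider $28$ nodes: a root $o$, the symbols $a,b,c$, and the walks
\begin{gather*}
1,2,3,4,5,6,\qquad 13,14,15,25,31,41,63,64,\\
314,315,413,415,631,641,\qquad 6314,6315,6413,6415.
\end{gather*}
In the tree $L$, the parent of a walk is obtained by deleting its last arc, and the parent of a single arc is its tail. In the tree $L'$, one deletes the first arc, and the parent of a single arc is its head. In both trees the parent of $a,b,c$ is $o$. Then $LL'=L'L$. Apart from the root, the numbers of nodes of degree $2,3,4$ are $6,6,2$ in $L$ and $9,6,1$ in $L'$, and all other nodes are leaves. Thus the product of the degrees is twice as large in $L'$.
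\end{exm}

A copy of $L$ inside a tree is \emph{pendant} if only its root has neighbors outside the copy.

\begin{theorem}\label{thm-fail}
Let $A$ be a tree with $k$ disjoint pendant copies of $L$, and let $C_\infty=h(A)^2$ for any filter $h$.
\begin{enumerate}
\item[(i)] The feasible set of LogSpecT contains $k+1$ pairwise non-isomorphic trees.
\item[(ii)] For every optimal solution $S^*$, every tree $A'$ isomorphic to $A$ and every $s\geq0$,
\[
\frac{\|S^*-sA'\|_{1,1}}{\|S^*\|_{1,1}}\geq\frac{k\log2}{2m}.
\]
\end{enumerate}
There is a constant $c_0>0$ such that, for the BA tree, almost surely one can take $k\geq c_0m$ for all large $m$.
\end{theorem}

\begin{remark}
The constant $c_0$ is very small, and (ii) concerns the solution before thresholding. The theorem is therefore compatible with the good performance reported in \cite{LZS23} for up to $60$ nodes. It shows that the error does not vanish as the tree grows.
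\end{remark}

\section{Recovery Guarantee for All Trees}
When eigenvalues are repeated, the eigenspaces carry more information than an eigenbasis. For trees, this information is always enough.

\begin{theorem}\label{thm-main}
Two trees with the same eigenspaces are isomorphic.
\end{theorem}

\begin{remark}
Isomorphism cannot be replaced by equality. Let $A$ and $B$ be the paths $1,2,3,4,5$ and $1,4,3,2,5$. They agree on vectors that are even under $i\mapsto6-i$, where the eigenvalues are $0,\pm\sqrt3$. On odd vectors the eigenvalues are $\pm1$ and $B=-A$. So they have the same eigenspaces, and every covariance generated on one is also generated on the other.
\end{remark}

The proof has two parts. The first shows that, outside one family, the two trees must agree at some node. A \emph{double fork}, or affine Dynkin diagram of type $D$, is a path in which each of the two ends has been duplicated.

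\begin{proposition}\label{prop-dich}
If the trees $A$ and $B$ have the same eigenspaces, then either $N_A(r)=N_B(r)$ for some node $r$, or both are double forks.
\end{proposition}

\begin{remark}
The second alternative is needed. Duplicate the ends $0$ and $5$ in the paths $0,1,2,3,4,5$ and $0,3,4,1,2,5$. The resulting trees have the same eigenspaces, but no node has the same neighborhood in both. They are two McKay graphs \cite{McK80} of the binary dihedral group of order $20$.
\end{remark}

The second part reconstructs a tree from its eigenspaces and a single neighborhood.

\begin{proposition}\label{prop-root}
There is a deterministic polynomial-time procedure with the following property. Given the eigenspaces of a tree $A$, a node $r$ and $N_A(r)$, it returns a graph $\hat A$, disjoint node sets $\Gamma_1,\ldots,\Gamma_s$, and for each $\Gamma_j$ one or two forests on $\Gamma_j$, called its \emph{options}, such that:
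\begin{enumerate}
\item[(i)] for every choice of options $F_j$, the graph $\hat A+\sum_jF_j$ is isomorphic to $A$, and for one choice it equals $A$;
\item[(ii)] the choices for which this graph has the given eigenspaces are the solutions of a 2-SAT formula computable in polynomial time.
\end{enumerate}
\end{proposition}

Here and below, time counts exact arithmetic operations, comparisons and eigendecompositions of symmetric matrices. We now state the consequences for graph learning.

\begin{corollary}\label{cor-sparse}
Let $A$ be a tree and $B$ any graph. Suppose that $h(A)^2=\tilde h(B)^2$, where $h$ is separating for $A$ and $\tilde h$ for $B$. Then either $B$ has more edges than $A$, or $B$ is isomorphic to $A$.
\end{corollary}

For finitely many samples, call $h$ \emph{$\Delta$-separating} for $A$ if the values of $h^2$ at distinct eigenvalues differ by at least $\Delta>0$. Say that a tree $B$ \emph{fits} $C_n$ if $\|\tilde h(B)^2-C_n\|<\Delta/(12m)$ for some filter $\tilde h$ that is $\Delta$-separating for $B$.

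\begin{corollary}\label{cor-sample}
Let $A$ be a tree, let $h$ be $\Delta$-separating for $A$, and let $w$ be Gaussian. There is an absolute constant $K$ such that, if $n\geq Km^3\|C_\infty\|^2/\Delta^2$, then with probability at least $1-2e^{-m}$ the tree $A$ fits $C_n$ and every tree that fits $C_n$ is isomorphic to $A$.
\end{corollary}

\section{A Polynomial-Time Recovery Algorithm}
Every tree has a leaf, so the neighborhood required in Proposition \ref{prop-root} can be guessed in fewer than $m^2$ trials. By Theorem \ref{thm-main}, it is enough to check the eigenspaces of the output.

\begin{algorithm}[H]
\caption{Tree recovery from the covariance}\label{algo}
\begin{algorithmic}[1]
\STATE Compute the eigenspaces of $C_\infty$.
\FOR{each ordered pair $(r,v)$ of distinct nodes}
\STATE Run the procedure of Proposition \ref{prop-root} with $N_A(r)=\{v\}$.
\STATE Solve the 2-SAT formula and form $B=\hat A+\sum_jF_j$.
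\STATE If these steps succeed and $B$ is a tree with the eigenspaces of $C_\infty$, return $B$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-algo}
For every tree $A$ and every separating filter $h$, Algorithm \ref{algo} applied to $C_\infty=h(A)^2$ returns a tree isomorphic to $A$ in polynomial time.
\end{theorem}

\section{Conclusion}
Every unweighted tree can be learned up to isomorphism from stationary signals with an unknown separating filter. To do so one must use the eigenspaces themselves, because commutation leaves many non-isomorphic trees feasible.

Our algorithm uses exact arithmetic, while the estimator in Corollary \ref{cor-sample} searches over all trees. We have not obtained an estimator that is both efficient and provably stable under noise. It also remains open whether a single convex model can recover all trees.

\appendix
\section*{\LARGE Appendix}

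\section{Proofs for Example \ref{exm} and Theorem \ref{thm-fail}}

\begin{lemma}\label{lem-graded}
Let $F,F'$ be rooted forests on the same nodes, and suppose that each node has the same depth in both. Let $p,q$ be their parent maps, and put $\kappa(x,y)=|\{z: p(z)=x,\ q(z)=y\}|$. Then $FF'=F'F$ if and only if $pq=qp$ and, for all $x,y$ of equal depth,
\begin{equation}\label{eq-graded}
\kappa(x,y)+[p(x)=q(y)]=\kappa(y,x)+[q(x)=p(y)].
\end{equation}
At depth zero the brackets are read as $0$.
\end{lemma}

\begin{proof}
If $x,y$ have equal depth, the two sides are $(FF')_{xy}$ and $(F'F)_{xy}$. If $x$ lies two levels below $y$, these entries are $[q(p(x))=y]$ and $[p(q(x))=y]$. Up to transposition, all other entries vanish.
\end{proof}

In Example \ref{exm} we have $pq=qp$. For $x,y\in\{a,b,c\}$, \eqref{eq-graded} holds because there are equally many arcs in both directions. For walks, it says that the set of pairs $(x,y)$ with $q(x)=p(y)$ and $\kappa(x,y)=0$ is symmetric. This set consists of $(2,3)$, $(2,4)$, $(5,6)$, $(13,31)$, $(14,41)$ and their reverses. Hence $LL'=L'L$.

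\begin{proof}[Proof of Theorem \ref{thm-fail}]
Fix a pendant copy. The matrix $L'-L$ is supported on the non-root nodes of the copy, where the rows and columns of $A-L$ vanish. It therefore commutes with $A$, and so with $C_\infty$. Replacing $j$ of the copies by $L'$ gives a feasible tree $A_j$ whose degree product is $2^j$ times that of $A$. This proves (i).

Optimizing over the multiples of $S^*$ shows that $\|S^*\|_{1,1}=m$. Put $t=m/(2m-2)$, so that $\|tA'\|_{1,1}=m$. Then
\[
f(S^*)\leq f(tA_k)=f(tA')-k\log2.
\]
Now $f(S)=\sum_i g((S\one)_i)$ with $g(x)=x-\log x$. The function $g$ is convex, $|g'|\leq1$ on $[1/2,\infty)$, and all degrees of $tA'$ exceed $1/2$. Hence
\[
k\log2\leq\|S^*\one-tA'\one\|_1\leq\|S^*-tA'\|_{1,1}.
\]
Also $\|sA'-tA'\|_{1,1}=\big|\|sA'\|_{1,1}-m\big|\leq\|S^*-sA'\|_{1,1}$. The triangle inequality gives (ii).

Finally, consider the continuous-time tree in which a node with $j$ children gains a child at rate $j+1$. By \cite[Theorem 2(b) and Section 4.2]{RTV07}, the proportion of nodes whose subtree of descendants equals a given finite rooted tree converges almost surely to a positive constant. The BA tree grown from one edge consists of two independent copies of this process with their roots joined, observed at the birth times. Distinct subtrees of descendants of equal size are disjoint, so the last claim follows.
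\end{proof}

\section{Proof of Proposition \ref{prop-dich}}
Throughout this section, $A$ and $B$ are commuting trees. Paths and distances refer to $A$ unless stated otherwise. Commutation means that
\begin{equation}\label{eq-count}
|N_A(i)\cap N_B(j)|=|N_B(i)\cap N_A(j)|\qquad\text{for all }i,j.
\end{equation}
In particular, walks can be \emph{lifted}: if $i_0\sim_Bj_0$, then for each $A$-walk $(i_t)$ from $i_0$ there is an $A$-walk $(j_t)$ from $j_0$ with $i_t\sim_Bj_t$ for all $t$. The same holds with $A$ and $B$ exchanged.

The Perron vector $\psi>0$ of $A$ is an eigenvector of every matrix that commutes with $A$. So a nonzero nonnegative matrix commuting with $A$ has no zero row. Let $D$ be the diagonal sign matrix of the bipartition of $A$. Since $DAD=-A$, the two graphs $(B\pm DBD)/2$ commute with $A$. They partition the edges of $B$, and $B$ has a leaf, so one of them is zero. As $B$ is connected, $DBD=-B$.

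The \emph{length} of a $B$-edge is the distance in $A$ between its ends. We have just shown that it is odd.

\begin{definition}
Let $z_0,\ldots,z_\ell$ be a path with $\ell\geq3$ and $z_0\sim_Bz_\ell$. If $z_1\sim_Bz_{\ell-1}$, the edge $z_0z_\ell$ \emph{contracts} to $z_1z_{\ell-1}$. Otherwise it is \emph{tight}.
\end{definition}

We show that the absence of tight edges yields a common neighborhood, and that a tight edge forces a double fork.

\subsection{No tight edges}
\begin{lemma}\label{lem-notight}
If no edge is tight, then $N_B(c)\subseteq N_A(c)$ for some node $c$.
\end{lemma}

\begin{proof}
Let $v$ be a leaf of $B$ and $z$ its $B$-neighbor, and let $v=v_0,\ldots,v_{2s+1}=z$ be the path between them. Root $A$ at $v$ and put $c=v_{s+1}$. Repeated contraction gives $v_s\sim_Bv_{s+1}$.

Suppose that some $j\in N_B(c)$ has distance at least $3$ from $c$. Lift $v_{s+1},\ldots,v_0$ to a walk $j=j_{s+1},\ldots,j_0$. Necessarily $j_0=z$, so $j$ is within distance $s+1$ of $z$. Thus $j$ is a descendant of $c$, since otherwise this distance would be at least $s+3$.

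As $t$ decreases from $s+1$ to $0$, the number $\sigma_t=t+\operatorname{depth}(j_t)$ goes from at least $2s+5$ to $2s+1$ in steps of $0$ or $-2$. Choose $t$ with $\sigma_t=2s+5$ and $\sigma_{t-1}=2s+3$. The nodes $j_{s+1},\ldots,j_t$ have depth at least $s+4$, so $j_t$ is still a descendant of $c$. Let $y_0,\ldots,y_\ell$ be the path from $v$ to $j_t$. Then $y_i=v_i$ for $i\leq s+1$, and $j_{t-1}=y_{\ell-1}$.

Contracting $y_ty_\ell$ gives $y_{s+2}\sim_By_{s+3}$. Contracting $y_{t-1}y_{\ell-1}$ gives $y_s\sim_By_{s+3}$ and $y_{s+1}\sim_By_{s+2}$. Together with $y_s\sim_By_{s+1}$, these edges form a cycle in $B$, a contradiction.
\end{proof}

\subsection{Axes}
\begin{definition}
Let $k\geq3$ be odd. A \emph{$k$-axis} is a path $x_0,\ldots,x_N$ with $N\geq k+2$ such that $x_t\sim_Bx_{t+k}$ for $0\leq t\leq N-k$, and the first and last of these edges contract.
\end{definition}

If $x_0x_k$ is tight, with path $x_0,\ldots,x_k$, then lifting gives a neighbor $x_{k+1}\neq x_{k-1}$ of $x_k$ with $x_1\sim_Bx_{k+1}$. The same works in the other direction, and we can keep extending the path as long as an extreme edge is tight. Hence the path of every tight edge of length $k$ lies in a $k$-axis.

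Let $V_{N,k}$ be the graph on $\{0,\ldots,N\}$ in which two integers are adjacent if their difference is $k$ or their sum is $k$ or $2N-k$. The neighbors of $t$ are $t^-=|t-k|$ and $t^+=N-|N-t-k|$, and
\begin{equation}\label{eq-gap}
t^+-t^-=2\min\{t,\ N-t,\ k,\ N-k\}.
\end{equation}
So $0$ and $N$ have degree one, all other nodes have degree two, and there are $N$ edges.

\begin{lemma}\label{lem-axis}
On every $k$-axis $x_0,\ldots,x_N$, the tree $B$ induces exactly $V_{N,k}$, and this graph is a $B$-path from $x_0$ to $x_N$.
\end{lemma}

\begin{proof}
It suffices to show that all edges of $V_{N,k}$ lie in $B$, since they then form a spanning tree of the axis with the stated degrees. We use induction on $k$.

Contract $x_0x_k$ as often as possible. If we reach length one, then all edges with sum $k$ lie in $B$. Otherwise we stop at a tight edge of length $k'<k$. Its path has at least four nodes, contains the ends of all remaining edges with sum $k$, and lies in a $k'$-axis $P'$. By induction, $P'$ is connected in both trees and contains no $B$-edge of length $k$. The edge $x_{N-k}x_N$ similarly gives either all edges with sum $2N-k$ or an axis $P''$.

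Suppose that at least one of $P',P''$ occurs. If both occur and intersect, replace them by their union. We obtain one or two disjoint sets, each connected in both trees and containing no $B$-edge of length $k$. Collapse each set to a point. Then $B$ remains a tree, and the edges of $V_{N,k}$ that have not been collapsed are distinct edges of it. They form a forest with at most two nodes of odd degree, so its maximum degree is at most two.

A collapsed set meets our axis in an interval $J$ with $4\leq|J|\leq k$, and by the above at most two edges of $V_{N,k}$ leave $J$. Let $\sigma$ be the sum of the endpoints of $J$. For any integer $\tau$, exactly $\min\{|J|,|\tau-\sigma|\}$ elements $t\in J$ have $\tau-t\notin J$. Take $\tau=k$ and $\tau=2N-k$, which differ by at least four. Since $t\pm k\notin J$ for $t\in J$, there are at least four pairs $(t,\pm)$ with $t\in J$ and $t^\pm\notin J$. An edge is counted twice only if $t\in\{0,N\}$, and $J$ contains at most one of these. So at least three edges leave $J$, a contradiction.
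\end{proof}

\subsection{Tight edges force a double fork}
\begin{lemma}\label{lem-tight}
If $A$ and $B$ have the same eigenspaces and some edge is tight, then both are double forks.
\end{lemma}

\begin{proof}
An eigenspace $E$ of either tree has eigenvalue zero exactly when $DE=E$. Hence $\ker A=\ker B$. Let $k$ be the largest length of a tight edge, and let $x_0,\ldots,x_N$ be a $k$-axis. By Lemma \ref{lem-axis}, $x_2\not\sim_Bx_k$ and $x_0\not\sim_Bx_{k+2}$.

\medskip\noindent\emph{Step 1: two forbidden edges.} Let $y$ be a node off the axis. We claim that
\begin{equation}\label{eq-forb}
y\sim_Ax_0\ \Longrightarrow\ y\not\sim_Bx_{k-1},\qquad\quad y\sim_Ax_k\ \Longrightarrow\ y\not\sim_Bx_1.
\end{equation}
If the first claim fails, then $y,x_0,\ldots,x_N$ extends to the left to a $k$-axis with $j\geq1$ new nodes. The ends of the $B$-edge $x_1x_{k-1}$ now have positions with difference $k-2$ and sum $k+2j$. They are not adjacent in $V_{N+j,k}$, contradicting Lemma \ref{lem-axis}.

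If the second claim fails, then $x_1y$ is tight, and $x_0,\ldots,x_k,y$ extends to the right to another $k$-axis. Both axes are connected in $B$, so their intersection $\{x_0,\ldots,x_k\}$ is as well. It is therefore an initial segment of the $B$-path on the first axis. But the two edges $x_1x_{k+1}$ and $x_2x_{k+2}$ both leave it. This proves \eqref{eq-forb}.

By \eqref{eq-count} and \eqref{eq-forb}, the set $N_A(x_1)\cap N_B(x_k)$ has exactly two elements. They are $x_0$ and a node $x_0'$ off the axis, and we call them the \emph{left ends}. Symmetrically there are two \emph{right ends} $x_N,x_N'$. Any choice of a left and a right end gives a $k$-axis. For an end $y$, let $W(y)$ be its component in $A-\{x_1,x_{N-1}\}$.

\medskip\noindent\emph{Step 2: matching branches.} Let $X$ be the component of $x_k$ in $A-\{x_{k-1},x_{k+1}\}$, and let $Y$ be the component of $x_{k+2}$ in $A-x_{k+1}$. Put $\Omega=(X\setminus\{x_k\})\cup Y$. For any path $(z_t)$ with $z_t=x_t$ for $0\leq t\leq k$, and any $d\geq0$ for which the nodes exist,
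\begin{equation}\label{eq-slide}
z_{-d-1}\not\sim_Bz_{k+d-1},\qquad\text{and}\qquad z_{-d+1}\not\sim_Bz_{k+d+1}\ \text{ if } z_{k+d+1}\in\Omega.
\end{equation}
Indeed, every edge longer than $k$ contracts. The first edge would thus lead to $z_{-1}x_{k-1}$. The second would lead either to $x_1z_{k+1}$ with $z_{k+1}$ off the axis, or to $x_0x_{k+2}$. All of these have been excluded.

Call a $B$-edge of the form $yy'=z_{-d}z_{k+d}$ a \emph{rung}. An $A$-neighbor of $y$ or $y'$ is \emph{outer} if it is not on the path between them. Let $u$ be an outer neighbor of $y$. By \eqref{eq-slide} with $d+1$, we have $N_A(u)\cap N_B(y')=\{y\}$. By \eqref{eq-count}, $u$ has exactly one $B$-neighbor in $N_A(y')$, and this neighbor is outer by \eqref{eq-slide}. In the same way, each outer neighbor of $y'$ that lies in $\Omega$ has exactly one $B$-neighbor in $N_A(y)$, which is outer.

If $y'\in\Omega$, the outer neighbors of $y$ and $y'$ are therefore matched bijectively by new rungs. By induction, rungs define an isomorphism between the branches of $A$ beyond $y$ and beyond $y'$.

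Apply this starting from the rung $x_0x_k$. Call $x_0$ \emph{plain} if none of its outer neighbors is $B$-adjacent to $x_{k+1}$.
\begin{enumerate}
\item[(a)] If $x_0$ is plain, then $B$-edges define an isomorphism from $W(x_0)$ to $X$ that sends $x_0$ to $x_k$.
\item[(b)] Otherwise there is a rung $ux_{k+1}$, and hence a rung $u'x_{k+2}$. So $B$-edges match $Y\supseteq W(x_N)$ with a proper subset of $W(x_0)$. In particular, $|W(x_0)|>|W(x_N)|$, and $x_N$ has a $B$-neighbor in $W(x_0)$.
\end{enumerate}
These statements hold for every choice of ends, and also with left and right exchanged.

\medskip\noindent\emph{Step 3: all four ends are leaves of $A$.} By the inequality in (b), there cannot be an end that is not plain on each side. Assume that both left ends are plain. By (a), $W(x_0)$ and $W(x_0')$ are isomorphic rooted branches at $x_1$. The difference $\eta$ of their unit Perron vectors is an eigenvector of $A$ with support $W(x_0)\cup W(x_0')$.

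Suppose that these branches have more than one node. Then $\eta\notin\ker A$, so $\eta$ is an eigenvector of $B$ with a nonzero eigenvalue. Every node of its support thus has a $B$-neighbor in the support. By (a), it has another in $X$, and every node of $X$ has a $B$-neighbor in each of the two branches. So $B$ induces a graph of minimum degree at least two on $W(x_0)\cup W(x_0')\cup X$. This is impossible in a tree.

Hence $x_0$ and $x_0'$ are leaves of $A$, and $e_{x_0}-e_{x_0'}\in\ker A=\ker B$. They therefore have the same $B$-neighborhood, which is $\{x_k\}$ because $B$ has no $4$-cycle. By the mirror image of (b), both right ends are plain. The same argument now shows that they are leaves of $A$.

\medskip\noindent\emph{Step 4: there are no other nodes.} Let $i$ be off the axis with $i\sim_Ax_s$, so that $0<s<N$. Starting from $i$, lift the $B$-path of the axis in both directions from $x_s$. By Step 3, the lifted $B$-walk ends at $x_1$ and $x_{N-1}$. Consider its maximal segment that contains $i$ and stays off the axis. The nodes of this segment are distinct, because a node off the axis has at most one $A$-neighbor on it.

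Since the axis is connected in $B$, this segment closes a $B$-cycle unless it consists of $i$ alone and is preceded and followed by the same node $x_t$. That node is then $A$-adjacent to both $x_{s^-}$ and $x_{s^+}$. By \eqref{eq-gap}, $(s,t)$ is $(1,k)$ or $(N-1,N-k)$, so $i$ is an end.

Thus the only nodes off the axis are $x_0'$ and $x_N'$. In both trees the axis is a path from $x_0$ to $x_N$, and these two nodes duplicate its ends.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-dich}]
The trees commute, and we may assume that $\|B\|\geq\|A\|$. If some edge is tight, apply Lemma \ref{lem-tight}. Otherwise, for the node $c$ of Lemma \ref{lem-notight},
\[
\|B\|\psi_c=\sum_{j\in N_B(c)}\psi_j\leq\sum_{j\in N_A(c)}\psi_j=\|A\|\psi_c.
\]
Equality must hold, so $N_B(c)=N_A(c)$.
\end{proof}

\section{Proof of Proposition \ref{prop-root}}
Root $A$ at $r$, and let $A_x$ be the subtree formed by $x$ and its descendants. Call $x$ \emph{resolved} once the vectors $A_x^je_x$, $0\leq j\leq m$, have been computed. We then know the children of $x$ and the action of $A_x$ on the span of these vectors. The edges from resolved nodes to their children form $\hat A$. Below, $E$ ranges over the given eigenspaces.

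If $\Pi_E$ is the orthogonal projector onto $E$ and $\Pi_Ee_r\neq0$, the equation $\Pi_EAe_r=\lambda_E\Pi_Ee_r$ gives the eigenvalue $\lambda_E$. Hence we can compute $A^je_r=\sum_E\lambda_E^j\Pi_Ee_r$, and $r$ is resolved.

\subsection{Separating the branches}
Let $x$ be resolved, with set of children $W$. The forest $F_x=\sum_{a\in W}A_a$ satisfies $F_xy=A_xy-\langle\one_W,y\rangle e_x$ whenever $y_x=0$. We can thus compute the vectors $F_x^j\one_W$, and from them the decomposition $\one_W=\sum_\theta\Phi_\theta$ with $F_x\Phi_\theta=\theta\Phi_\theta$. On the subtree $A_a$, the vector $\Phi_\theta$ vanishes for $\theta>\|A_a\|$ and is positive for $\theta=\|A_a\|$. So for each $\theta$ we can identify the union $\Gamma$ of the subtrees $A_a$ with norm $\theta$.

Fix such a set $\Gamma$. Let $F$ be the forest on it, $W_\Gamma$ its set of roots, and $\Phi$ the restriction of $\Phi_\theta$ to $\Gamma$. By restriction, we know the space $\cZ=\operatorname{span}\{F^j\one_{W_\Gamma}\}$ and the action of $F$ on it. If we find the partition of $\Gamma$ into the components of $F$, a further restriction resolves all its roots. This is immediate if $\theta=0$ or $|W_\Gamma|=1$, so assume otherwise.

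Let $\cN$ be the orthogonal complement of $\cZ$ in $\mathbb R^\Gamma$. For $y\in\cN$ we have $Ay=Fy\in\cN$. Hence the eigenspaces of $F$ on $\cN$ are the nonzero spaces $\cN\cap E$. Let $\cN_E^0$ consist of the vectors in $\cN\cap E$ that vanish on $W_\Gamma$, and put $\cN^0=\sum_E\cN_E^0$. This is the span of all eigenvectors of $F$ on $\Gamma$ that vanish on $W_\Gamma$. Equivalently, it is the orthogonal complement in $\mathbb R^\Gamma$ of the vectors $\one_U\circ y$, where $y\in\cZ$ and $U$ is a component of $F$.

A \emph{candidate} is a partition of $\Gamma$ into cells, each containing exactly one root, such that:
\begin{enumerate}
\item[(C1)] for some $E$, $\ \cN\cap E=\{\Phi\circ u: u\text{ is constant on cells},\ \langle\Phi\circ u,\Phi\rangle=0\}$;
\item[(C2)] for every $E$ and every cell $U$, the map $y\mapsto\one_U\circ y$ preserves $\cN_E^0$.
\end{enumerate}
The partition into components is a candidate, with $E$ the eigenspace of $\theta$. In (C1), the cells are the common level sets of the functions $y/\Phi$ for $y\in\cN\cap E$. Each $E$ thus gives at most one candidate, and all candidates can be listed in polynomial time. If there is only one, we resolve the roots and continue from them.

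\begin{lemma}\label{lem-false}
If there is more than one candidate, then $|W_\Gamma|=2$ and $F$ vanishes on $\cN^0$.
\end{lemma}

\begin{proof}
Take a candidate other than the partition into components. Its space $E$ has eigenvalue $\nu\theta$ with $\nu<1$. The matrix $P_{ij}=F_{ij}\Phi_j/(\theta\Phi_i)$ on $\Gamma$ is stochastic. For a cell $U$, put $\pi(U)=\sum_{i\in U}\Phi_i^2/\sum_{i\in\Gamma}\Phi_i^2$. Then (C1) gives
\[
P\one_U=\nu\one_U+(1-\nu)\pi(U)\one_\Gamma.
\]
So all nodes outside $U$ step into $U$ with the same positive probability. A node without children has exactly one neighbor in $F$. Hence there are only two cells, and such a node leaves its cell with probability one. The same then holds for all nodes of its cell, so that cell spans no edge of $F$.

Suppose that $0\neq y\in\cN_{E'}^0$ has a nonzero eigenvalue, for some $E'$. By induction towards the roots, an eigenvector that vanishes at all childless nodes is zero. So $y$ is nonzero at a childless node. If $U$ is its cell, then by (C2) $\one_U\circ y$ is an eigenvector with a nonzero eigenvalue whose support spans no edge. This is impossible.
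\end{proof}

If there are several candidates, $\Gamma$ becomes one of the sets $\Gamma_j$ and the recursion stops there. For each candidate we try to define a matrix $F'$ on $\Gamma$ by
\[
F'(\one_U\circ y)=\one_U\circ Fy\qquad(y\in\cZ,\ U\text{ a cell}),
\]
with $F'=0$ on the orthogonal complement of the vectors $\one_U\circ y$. Then $F'=F$ on $\cZ$. We call $F'$ an \emph{option} if these equations are consistent, $F'$ is a forest whose components are the cells, and its eigenspaces on $\cN$ are the nonzero spaces $\cN\cap E$. Every option commutes with $F$. By Lemma \ref{lem-false}, $F$ itself is an option.

\subsection{Classification of the options}
\begin{lemma}\label{lem-options}
There is at most one option $F'\neq F$, and it is isomorphic to $F$ by a map that fixes the roots.
\end{lemma}

\begin{proof}
Let $W_\Gamma=\{a,b\}$ and let $F'\neq F$ be an option. Since $F'^j\one_{W_\Gamma}=F^j\one_{W_\Gamma}$ for all $j$, depths agree and Lemma \ref{lem-graded} applies. As $pq=qp$, the inequality $\kappa(y,x)>0$ forces $q(y)=p(x)$ at positive depth. So \eqref{eq-graded} gives
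\begin{equation}\label{eq-ext}
q(x)=p(y)\ \text{ and }\ q(y)\neq p(x)\quad\Longrightarrow\quad\kappa(x,y)=1.
\end{equation}
Call a periodic sequence $(x_i)$ of nodes of one positive depth a \emph{circuit} if $q(x_i)=p(x_{i+1})$ and $p(x_{i+2})\neq p(x_i)$ for all $i$. Given a circuit, \eqref{eq-ext} yields nodes $z_i$ with $p(z_i)=x_i$ and $q(z_i)=x_{i+1}$, and these form a circuit one level deeper. Since $\Gamma$ is finite, there are no circuits.

Label a node $x$ of depth $d$ by the word $(p^dx,\ p^{d-1}qx,\ \ldots,\ q^dx)$ in the letters $a,b$. The map $p$ deletes the last letter and $q$ deletes the first. The first letter names the $F$-component of $x$, and the last names its $F'$-component. The two partitions differ, so $\rho=\kappa(a,b)=\kappa(b,a)$ is positive.

\medskip\noindent\emph{Case 1: neither $aa$ nor $bb$ is a label.} All labels alternate, so every $F'$-edge joins the two components of $F$. Let $\Sigma$ be the diagonal matrix equal to $1$ on one component and $-1$ on the other. It commutes with $F$ and anticommutes with $F'$. Thus $\cZ+\Sigma\cZ$ is invariant under both, and $F'^2=F^2$ on it. Its orthogonal complement is $\cN^0$, where $F=0$. The forests have equally many edges, so $\operatorname{tr}F'^2=\operatorname{tr}F^2$, which forces $F'=0$ there too. Hence $F'^2=F^2$.

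The square of a rooted forest determines it up to an isomorphism fixing the nodes of even depth. Indeed, the neighborhoods of the odd-depth nodes of degree at least two are the maximal cliques of size at least two in the distance-two graph on the even-depth nodes. The diagonal of the square then gives the number of remaining leaves at each even-depth node. This proves the isomorphism.

In this case $a$ and $b$ have the same degree in $F$. The $F'$-component of $a$ consists of the even-depth nodes of $A_a$ and the odd-depth nodes of $A_b$.

\medskip\noindent\emph{Case 2: $bb$ is a label,} after exchanging $a$ and $b$ if necessary. Then $aa$ is not a label, since nodes labelled $aa,ab,bb,ba$ would form a circuit.

Suppose that $z$ has label $bab$. Put $x_1=p(z)$ and $x_2=q(z)$, and let $x_3$ have label $bb$. By \eqref{eq-ext}, $\kappa(x_2,x_3)=\kappa(x_3,x_1)=1$. The two nodes counted here form a circuit with $z$, a contradiction. Thus $bab$ is not a label, and by \eqref{eq-graded} neither is $aba$. Since consecutive subwords of labels are labels, $a$ can only be the first or last letter. In particular, non-root nodes whose label ends in $a$ have no children in $F$.

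Let $R$ be the tree induced by $F$ on the nodes with labels $b^j$, $j\geq1$. By \eqref{eq-ext}, the map $q$ gives the following bijections between sets of $F$-children.
\begin{itemize}
\item If the label of $x$ ends in $bb$, its children with labels ending in $a$ correspond to those of $q(x)$.
\item If $x$ has label $ab^j$ with $j\geq1$, its children with label $ab^{j+1}$ correspond to the children of $q(x)$ in $R$.
\end{itemize}
Here, for the relevant children $y$ of $q(x)$, the labels of $q(y)$ and $p(x)$ differ in the last and the first letter, respectively.

It follows that the $F$-component of $b$ is $R$ with $\rho$ leaves attached to every node. The root $a$ has $\rho$ children. Each is the root of a copy of $R$ with $\rho$ leaves attached to every non-root node. Exchanging $p$ and $q$ and reversing the labels, we find the same description of $F'$ in terms of $\rho$ and the tree $R'$ induced by $F'$ on the nodes of $R$.

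It remains to show that $R'=R$. In a walk between nodes of $R$ that uses one edge of each forest, the middle node has a label that begins and ends with $b$, so it lies in $R$. Hence $RR'=R'R$. Also $Re_b=R'e_b$, so it suffices to show that the vectors $R^je_b$ span the whole space on $R$.

If they do not, then $R\xi=\lambda\xi$ for some $\xi\neq0$ with $\xi_b=0$. Let $\omega\neq0$ solve $\omega=\lambda+\rho/\omega$. Extend $\xi$ by the value $\xi_x/\omega$ on the leaves attached to each node $x$ of $R$, and by zero on $A_a$. This gives an eigenvector of $F$ in $\cN^0$ with eigenvalue $\omega$, contradicting Lemma \ref{lem-false}. Thus $R'=R$, which proves the isomorphism.

In this case $a$ has smaller degree in $F$ than $b$. The $F'$-component of $a$ consists of $a$ and all nodes without children in $F$.

\medskip
The degrees of the roots in $F$ therefore decide which case can occur, and $F$ determines the partition of $F'$. Since an option is determined by its partition, $F'$ is unique.
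\end{proof}

\subsection{Completion of the proof}
Each node is resolved at most once, and each step takes polynomial time. The sets $\Gamma_j$ are disjoint, because the recursion stops at them. The two roots of $\Gamma_j$ are its only nodes with a neighbor outside it. So (i) follows from Lemma \ref{lem-options}.

For (ii), let $\cN_j$ be the space $\cN$ of $\Gamma_j$, and let $\cN_*$ be the orthogonal complement of their sum. These spaces are invariant under $A$, so each $E$ is the direct sum of its intersections with them. Call the nonzero intersections \emph{pieces}.

The matrix $\hat A+\sum_jF_j$ acts as $A$ on $\cN_*$ and as $F_j$ on $\cN_j$. On each piece it is thus a computable scalar that depends on at most one binary choice. It has the given eigenspaces if and only if two pieces receive equal scalars exactly when they lie in the same $E$. Each such condition involves at most two binary choices, and is therefore a conjunction of clauses with at most two literals. \qed

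\section{Proofs of the Recovery Guarantees}

\subsection{Proof of Theorem \ref{thm-main}}
Double forks with the same number of nodes are isomorphic. Otherwise, Proposition \ref{prop-dich} gives a node $r$ with $N_A(r)=N_B(r)$. The procedure of Proposition \ref{prop-root} then has the same input, and hence the same output, for both trees. So $B$ is one of the graphs $\hat A+\sum_jF_j$, all of which are isomorphic to $A$. \qed

\subsection{Proof of Theorem \ref{thm-algo}}
A trial is abandoned if one of its steps is undefined or it exceeds the time bound of Proposition \ref{prop-root}. Since 2-SAT is solvable in linear time \cite{APT79}, the total time is polynomial. If $r$ is a leaf of $A$ with neighbor $v$, then the choice giving $A$ satisfies the formula, and the trial succeeds. Any returned tree has the eigenspaces of $A$, so it is isomorphic to $A$ by Theorem \ref{thm-main}. \qed

\subsection{Proof of Corollary \ref{cor-sparse}}
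The two graphs have the same eigenspaces, so $A$ is a polynomial in $B$. As $A$ is connected, so is $B$. Hence $B$ has at least $m-1$ edges. In the case of equality it is a tree, and Theorem \ref{thm-main} applies. \qed

\subsection{Proof of Corollary \ref{cor-sample}}
For $n\geq m$, we have $\|C_n-C_\infty\|\leq K'\|C_\infty\|\sqrt{m/n}$ with probability at least $1-2e^{-m}$, where $K'$ is an absolute constant \cite[Section 4.7]{Ver18}. Note that $\Delta\leq\|C_\infty\|$. For large enough $K$ the bound is less than $\Delta/(12m)$, so $A$ fits $C_n$.

Let $B$ also fit, and put $C'=\tilde h(B)^2$. Then $\|C_\infty-C'\|<\Delta/(6m)$. We work in an eigenbasis of $A$ and use $C'B=BC'$, $\|A\|\leq\sqrt m$ and $\|B\|_F\leq\sqrt{2m}$. This gives
\[
\|AB-BA\|_F\leq\frac{2\|A\|}{\Delta}\|C_\infty B-BC_\infty\|_F\leq\frac{4\sqrt2\,m}{\Delta}\|C_\infty-C'\|<1.
\]
The commutator has integer entries, so it vanishes.

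On each vector of a common orthonormal eigenbasis of $A$ and $B$, the eigenvalues of $C_\infty$ and $C'$ differ by less than $\Delta/2$. Both filters are $\Delta$-separating, so two basis vectors have the same eigenvalue for $A$ if and only if they do for $B$. The trees thus have the same eigenspaces, and Theorem \ref{thm-main} applies. \qed

\end{document}
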